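# Compact stable set formulations for graphs excluding a planar odd minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a planar graph with $h$ vertices and maximum degree at most 3. Let $G$ be a graph with $n\ge2$ vertices that contains no subdivision of $H$ in which all edges have become odd paths. We show that the stable set polytope of $G$ has an extended formulation of size at most $n^{\pi(h)}$, where $\pi$ is a fixed polynomial. The formulation can be constructed within the same time bound. For every other graph $H$, no bound polynomial in $n$ exists.

It follows that on a proper odd-minor-closed class of graphs, the extension complexity of the stable set polytope is polynomial if the class omits a planar graph. If it omits none, the worst case is $2^{\Theta(\sqrt n)}$.

## 1. Introduction

The *stable set polytope* $\mathrm{STAB}(G)$ of a graph $G$ has the incidence vectors of the stable sets as its vertices. An *extended formulation* of it is a linear system whose solution set projects onto it. Let $\mathrm{xc}(G)$ be the least number of inequalities in such a system. A subdivision of a graph $H$ is a *totally odd $H$* if each edge of $H$ has become a path of odd length. A graph is *subcubic* if all degrees are at most 3. We write $VG$ and $EG$ for the vertex and edge sets of $G$.

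Gerards and Shepherd [10] and Schrijver [18] settled when the vertex, edge, and odd circuit inequalities suffice hereditarily:

(1) these inequalities describe $\mathrm{STAB}(G')$ for all subgraphs $G'$ of $G$ precisely when $G$ contains no bad $K_4$, and they are then totally dual integral.

The bad $K_4$'s are certain subdivisions of $K_4$, including the totally odd ones. By Yannakakis [21], the inequalities in (1) have an extended formulation of polynomial size.

We ask what replaces the bad $K_4$ if *any* small linear program is allowed. The answer is again a list of subdivisions with prescribed parities. There is a polynomial $\pi$ such that, for graphs $G$ with $n\geq 2$ vertices:

(2) if $H$ is planar and subcubic and $G$ contains no totally odd $H$, then $\mathrm{xc}(G)\le n^{\pi(|VH|)}$.

This gives an approximate counterpart of (1) for every graph. Let $t(G)$ be the largest $t$ such that $G$ contains a totally odd $H$ for each planar subcubic $H$ with at most $t$ vertices. Then

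(3) $\quad 2^{\Omega(\sqrt{t(G)})}\le\max\{\mathrm{xc}(G')\mid G'\text{ a subgraph of }G\}\le n^{\pi(t(G)+1)}$.

An *odd minor* is obtained by repeatedly taking subgraphs and contracting all edges of a cut. Let $\mathcal G$ be a class of graphs closed under odd minors, other than the class of all graphs. We obtain:

(4) the largest value of $\mathrm{xc}(G)$ over the $G\in\mathcal G$ with at most $n$ vertices is $n^{O(1)}$ if $\mathcal G$ omits a planar graph, and $2^{\Theta(\sqrt n)}$ otherwise.

For $H=K_4$, (2) concerns the graphs for which Sewell and Trotter [19] proved a min-max relation in the unweighted case. If $H$ consists of $k$ disjoint triangles, it concerns the graphs without $k$ disjoint odd circuits. For these, Fiorini, Joret, Weltge, and Yuditsky [7] gave a polynomial-time algorithm. Polynomial-size formulations were given for $k=2$ in [5], and for fixed $k$ and fixed genus in [4].

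Choi, Gorsky, Kim, McFarland, and Wiederrecht [3] extended the algorithm of [7] to bounded odd-cycle-packing-treewidth. Those classes omit a planar odd minor, so (4) applies to them. Fiorini, Kober, and McFarland [8] study embedded graphs with few odd faces. They conjecture that the maximum-weight stable set problem is polynomial-time solvable whenever a planar odd minor is excluded. As our formulation is constructible, this follows as well (Corollary 1a).

The proof uses the graph minor structure theorem and a theorem on odd clique minors, both stated in Section 3. Several other ideas are borrowed. Describing solutions by dual walks with homology constraints comes from [4], and letting such walks run between vortices without crossing comes from [7]. Section 2 adapts the treatment of tangles on surfaces by Robertson and Seymour [16]. To obtain one linear program valid for all weight functions, we replace weight-dependent preprocessing by a form of roof duality [12]. We make no claim about total dual integrality.

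## 2. Nested circuits on a surface

Surfaces are closed and may be nonorientable, and *genus* means Euler genus. Vertices of embedded graphs are called *nodes*. A *nest of order $q$* is a sequence of $5q$ disjoint circuits bounding closed discs, each disc containing the next. Nests are *disjoint* if their largest discs are.

**Lemma 1.** *Let $H$ be a planar cubic graph with $m$ edges. There is a number $q_0$, polynomial in $m$, with the following property. Let $I$ be an embedded graph having $m+1$ disjoint nests of order $q_0$ such that*

(5) *for each set $S$ of fewer than $q_0$ nodes, all circuits of the nests that miss $S$ lie in one component of $I-S$.*

*Then $I$ has a subgraph $H'$, and for each $e\in EH$ a circuit $C_e$ bounding a closed disc $\Delta_e$, such that:*

(6) (i) *$\Delta_e$ lies in the largest disc of a nest and has the smallest disc of that nest in its interior, with distinct nests for distinct $e$;*

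(ii) *$H'$ meets $\Delta_e$ in exactly two nodes, both on $C_e$;*

(iii) *joining these two nodes by a path in $\Delta_e$, for each $e$, turns $H'$ into a subdivision of $H$ in which that path is part of $e$.*

**Proof.** Draw $H$ on the sphere and choose a point $o$ off $H$. For each edge $e$, draw a curve from $o$ that ends just after crossing $e$. Let the curves run alongside a spanning tree of the dual graph. Then we can assume that they meet only in $o$, and that the curve for $e$ crosses $H$ in $r_e\le m+1$ points.

Delete a thin open neighbourhood of the curves. What is left of $H$ is a subcubic graph $H_0$ in a disc, with its leaves on the boundary. The leaves form $m$ consecutive blocks, the block of $e$ having $2r_e$ leaves. We recover $H$ by joining, in each block, the first leaf to the last, the second to the second last, and so on. The innermost join is part of $e$.

Take $q:=q_0$ to be a multiple of $m^2$, with $q/m^2\ge4(m+1)^2$, so large that

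(7) the $q\times q$ grid contains a subdivision of $H_0$ whose leaves are, in order, any prescribed vertices of the top row.

A polynomial in $m$ suffices: draw $H_0$ in a grid with its leaves on top, and use further rows to shift the leaves.

Consider one nest $C_1,\dots,C_{5q}$. A set of fewer than $q$ nodes misses one of the first $q$ and one of the last $q$ circuits. So by (5) and Menger's theorem, $q$ disjoint paths cross the annulus between $C_{q+1}$ and $C_{3q+1}$. In this annulus, choose disjoint circuits $D_1,\dots,D_{2q+1}$ going around it, numbered inwards, and $q$ disjoint $D_1$–$D_{2q+1}$ paths, called *rails*. Do so such that their union has as few edges as possible. Then

(8) each rail meets each $D_i$ in a path.

First, no rail leaves $D_i$ and returns to it without meeting another $D_j$. Otherwise we reroute $D_i$ along the rail and save an edge. So if (8) fails, some rail goes from $D_i$ to $D_{i+1}$ and then back to $D_i$. Take $i$ minimal; then $i\ge2$. Another rail meeting the arc of $D_i$ cut off by this excursion would make such an excursion from $D_{i-1}$. Hence no other rail meets this arc, and rerouting our rail along it saves an edge. This proves (8).

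Each $D_i$ separates the first $q$ from the last $q$ circuits of its nest. Hence (5) also holds for the $D_i$.

Number the nests $0,\dots,m$. The *terminal* of a rail is its first node on $D_{q+1}$. Select all $q$ terminals in nest 0, and $q/m$ terminals in each other nest. Let $I'$ arise from $I$ by deleting, in each nest, everything in the closed disc bounded by $D_{q+1}$ except the selected terminals. Then

(9) $I'$ has $q$ disjoint paths from the terminals of nest 0 to the other selected terminals.

To see this, let $|S|<q$. Then $S$ misses a rail of nest 0, a selected rail of another nest, and one of $D_1,\dots,D_q$ in each nest. These circuits lie in one component of $I-S$. A path between two of them can be diverted along these circuits so that it avoids the deleted discs. So $S$ is not a separator in $I'$, and (9) follows.

Scan the rails of nest 0 in order. Close an interval of rails as soon as it has $q/m^2$ paths to a nest not yet served, and let it serve that nest. This serves all $m$ nests. Match the intervals, in order, with the blocks of $H_0$. By the Erdős–Szekeres theorem, the interval of $e$ has $2r_e$ paths that arrive at rails $i_1<\dots<i_{2r_e}$ of its nest in monotone order.

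For $s<r_e$, follow rails $i_s$ and $i_{2r_e+1-s}$ to $D_{q+1+s}$, and join them by the arc avoiding the rails with index in between. Follow the two middle rails until they first meet $C_e:=D_{q+1+r_e}$. Finally, by (7) and (8), draw $H_0$ in the deleted disc of nest 0. This gives $H'$. ∎

Let $N$ be a connected, cellularly embedded graph. Its *radial graph* has the nodes and faces of $N$ as vertices, and an edge for each corner of each face. *Distances* between nodes and faces are measured in the radial graph. A *noose* is a circuit of the radial graph, regarded as a closed curve.

A *haven of order $k$* assigns to each set $S$ of fewer than $k$ nodes a component $L(S)$ of $N-S$, such that $L(S')\subseteq L(S)$ whenever $S\subseteq S'$.

**Lemma 2.** *For all $g$ and $q\geq1$ there is a number $p$, polynomial in $g+q$, with the following property. Let $N$ be a connected simple graph, cellularly embedded with genus at most $g$. Let $L$ be a haven of order $3p$, and let $M\subseteq VN$. Then in time $|VN|^{O(p)}$ one can find one of the following:*

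(10) (i) *a set $R$ of at most $p$ nodes and, for each $x\in M$, a set $S_x$ of at most $p$ nodes, all within distance $p$ of $R$, with $x\notin L(S_x)$;*

(ii) *$q$ disjoint nests of order $q$, each with a node of $M$ in the interior of its smallest disc, such that whenever $|S|\le q$, each of their circuits that misses $S$ lies in $L(S)$.*

**Proof.** Set $D:=16q$, and call a noose *short* if its length is at most $2D$. For $Z\subseteq VN$, let $N':=L(Z)$ and $L'(S):=L(Z\cup S)$. Embed $N'$ cellularly by capping a regular neighbourhood with discs. We can choose $Z$ with $|Z|\le gD$ such that

(11) each short noose $C$ of $N'$, with node set $S$, bounds a closed disc $\mathrm{ins}(C)$ disjoint from $L'(S)$.

Indeed, start with $Z=\emptyset$. As long as some noose violates (11), add its nodes to $Z$. Such a noose is noncontractible, or else the surface is not the sphere and $L'(S)$ lies in a disc. Either way the genus decreases.

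We work in $N'$ until the last paragraph. As $L'(S\cup S')$ is nonempty,

(12) no two discs $\mathrm{ins}(C)$, $\mathrm{ins}(C')$ cover the surface.

Let $x$ be a node of $N'$. Choose a noose $C_x$ of length at most $2q$ with $x\in\mathrm{ins}(C_x)$ and with $\mathrm{ins}(C_x)$ inclusionwise maximal. If there is none, set $C_x:=\mathrm{ins}(C_x):=\{x\}$. Choose a node $\rho_x$ on $C_x$. Let $B_x$ be the subgraph of the radial graph induced by the vertices at distance at most $D$ from $\rho_x$, and take a breadth-first tree of $B_x$ rooted at $\rho_x$. Its fundamental circuits are short. Let $U_x$ be the union of the tree and the discs $\mathrm{ins}(C)$ of these circuits.

After contracting the tree, these discs are bounded by loops that meet only in their base point. By (12), any two of them are nested or meet only in that point. Hence $U_x$ has a connected nonempty complement, and a regular neighbourhood $\Delta$ of $U_x$ is a disc. Moreover:

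(13) if $Q\subseteq U_x$ is a union of at most $2q+2$ radial edges, with node set $S$, then $L'(S)$ and the complement of $U_x$ lie in the same region of $Q$.

To see this, cover each edge of $Q$ by a tree edge or a fundamental disc, and add the tree paths to the root. The resulting set $U'\subseteq U_x$ again has a connected complement. Let $S'$ consist of $S$ and the nodes on the paths and circuits used. Then $L'(S')$ is contained in $L'(S)$ and is disjoint from $U'$. This gives (13).

Each edge of $N'$ lies in a quadrangle of the radial graph. If the edge has an end within distance $D-2$ of $\rho_x$, the boundary of this quadrangle lies in $U_x$. As no node is interior to the quadrangle, (13) implies that all of it lies in $U_x$.

So for odd $i\le D-3$, the closed faces within distance $i$ of $\rho_x$ lie in $U_x$. The boundary of their union is an edge-disjoint union of circuits, with all nodes at distance $i+1$. One of these circuits encloses $\rho_x$ in $\Delta$, and hence encloses everything within distance $i$. Taking $5q$ odd values $i>q$ gives a nest of order $q$ within $U_x$. By (13), $\mathrm{ins}(C_x)$ lies in the interior of its smallest disc. We have:

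(14) if $|S|\le q$ and a circuit $C$ of this nest misses $S$, then $C\subseteq L'(S)$.

Suppose not. The radial edges at $S$ separate $C$ from $L'(S)$ on the surface. A minimal separating set of these edges has exactly two regions, and contains a noose $C'$ of length at most $2q$. By (11), $C'$ separates the two regions, and $C$ lies in the interior of $\mathrm{ins}(C')$. If $C$ encloses $C'$ in $\Delta$, this contradicts (13). Otherwise $\mathrm{ins}(C')$ contains the disc enclosed by $C$, contradicting the choice of $C_x$. This proves (14).

Say that a set $R$ of nodes *covers* $x$ if $x$ is within distance $3D$ of $R$, or if $x\in\mathrm{ins}(C)$ for a short noose $C$ lying within distance $3D$ of $R$. Then

(15) if $B_x$ meets $\mathrm{ins}(C)$ for a short noose $C$ lying within distance $D$ of $R$, then $R$ covers $x$.

Indeed, if $B_x$ meets $C$, then $C_x$ lies within distance $3D$ of $R$. Otherwise $C_x$ lies in the interior of $\mathrm{ins}(C)$, and (12) gives $\mathrm{ins}(C_x)\subseteq\mathrm{ins}(C)$.

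Start with $R=\emptyset$. As long as some $y\in M\cap VN'$ is not covered, *select* $y$ and add $\rho_y$ to $R$. If some short noose has $\rho_y$ in its disc, choose one, $C_y^*$, with maximal disc, and add a node of $C_y^*$ to $R$ as well.

If $x$ is selected after $y$, then $U_x\cap U_y=\emptyset$. For $B_x$ misses $B_y$, as $x$ was not covered, and hence $B_x$ misses $U_y$, by (15). So if $U_x$ meets $U_y$, then $B_y\subseteq\mathrm{ins}(C')$ for a fundamental circuit $C'$ of $B_x$. By the maximality of $\mathrm{ins}(C_y^*)$, $C'$ meets this disc, contradicting (15).

We now return to $N$. Call a face of $N'$ *new* if it is not a face of $N$. Each region of $N'$ on the original surface that is not a face of $N$ contains a node of $Z$. So by Euler's formula there are at most $|Z|+g$ new faces. If $q+|Z|+g$ nodes get selected, then $q$ of their nests contain no new face, and (14) gives (10)(ii).

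Otherwise $R$ covers $M\cap VN'$. Each node on a new face shares a face of $N$ with a node of $Z$. So (10)(i) holds for $R\cup Z$, where $S_x$ is $Z$, or $Z\cup\{x\}$, or $Z$ together with the nodes of a covering noose. ∎

## 3. Graphs without totally odd $H$

Let $G$ be a graph with $n$ vertices, and let $X\subseteq VG$. Call a set *large* if it contains more than two thirds of $X$. The set $X$ is *$k$-linked* if for each $S$ with $|S|<k$, the graph $G-S$ has a large component, denoted by $\mathrm{big}(S)$. In any graph, $\Gamma(K)$ is the set of vertices outside $K$ with a neighbour in $K$.

Let $A$ and $W$ be disjoint subsets of $VG$. A *bridge* is an edge of $G[W]$ or a component of $G-A-W$. Its *attachments* are its ends, or its neighbours in $W$, respectively. The pair $(A,W)$ is *central* if no bridge is large. It is a *bipartite core* if moreover $G[W]$ is bipartite and each component of $G-A-W$ has at most one attachment.

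A *frame of width $c$* consists of a central pair $(A,W)$ and a connected, cellularly embedded graph $N$, possibly with loops and parallel edges. Each edge $e$ of $N$ has a sign $\sigma_e=\pm1$, and each node $v$ has a *bag* $\beta(v)\subseteq W$. We require:

(16) (i) $|A|$, the genus, and the sizes of the bags are at most $c$;

(ii) for each $u\in W$, the nodes whose bags contain $u$ induce a nonempty connected subgraph;

(iii) each bridge is assigned to a node whose bag contains its attachments.

A face or circuit of $N$ is *odd* if the product of the signs along it is $-1$, and *even* otherwise. Each node is designated as a *point*, a *tame cell*, or a *wild node*. A point is a vertex $u\in W$, with bag $\{u\}$. A tame cell $v$ is joined by single edges to two or three points and to nothing else. These points form its bag, and

(17) each path between two of them, $a$ and $b$, through a bridge assigned to $v$ has length $\ell$ with $(-1)^\ell=\sigma_{va}\sigma_{vb}$.

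The frame is *concentrated* if there is a nonempty set of at most $c$ nodes such that each wild node and each odd face is within distance $c$ of this set.

We need two known theorems. The first is the local structure theorem of Robertson and Seymour [17, (3.1)], with vortices decomposed as in [15]. The polynomial bounds and the algorithm are due to Gorsky, Seweryn, and Wiederrecht [11, Theorem 1.2 and Section 15], applied to a wall obtained from $X$ as in [20].

(18) For each $l$ there is a number $c$, polynomial in $l$, such that if $X$ is $c$-linked, one can find in time $n^{O(c)}$ one of the following.

(a) A $K_l$ minor such that, whenever $|S|<l$, its branch sets missing $S$ lie in $\mathrm{big}(S)$.

(b) A set $A$ with $|A|\le c$, subgraphs $G_1,\dots,G_s$ with union $G-A$, closed discs $\Delta_1,\dots,\Delta_s$ on a surface of genus at most $c$, and a set $P$ of vertices of $G-A$ placed on this surface, with these properties:

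- Two of the $G_i$, and two of the $\Delta_i$, meet only in $P$. The set $P\cap VG_i$ equals $P\cap\Delta_i$ and lies on the boundary of $\Delta_i$.
- At most $c$ of the $G_i$ are *vortices*. Each other $G_i$ has at most three vertices in $P$ and is not large.
- A vortex whose vertices in $P$ are $u_1,\dots,u_r$, in boundary order, has a path-decomposition $B_1,\dots,B_r$ with $u_j\in B_j$ and $|B_j\cap B_{j+1}|\le c$. No $B_j$ is large.

The second is due to Geelen, Gerards, Reed, Seymour, and Vetta [9].

(19) For each $l$ there is a number $l'>8l$, polynomial in $l$, with the following property. If $G$ has a given $K_{l'}$ minor but no odd $K_l$ minor, then there is a set $A$ with $|A|<8l$ such that some bipartite block of $G-A$ meets all branch sets missing $A$.

**Lemma 3.** *For each $l$ there are $c$ and $k$, polynomial in $l$, with the following property. If $G$ has no odd $K_l$ minor and $X$ is $k$-linked, one can find in time $n^{O(k)}$ a bipartite core with $|A|\le c$, or a frame of width $c$ with $O(cn)$ nodes.*

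**Proof.** Apply (18) to $l'$. In case (a), find $A$ as in (19) by enumeration, and let $W$ be the vertex set of the bipartite block. A large component of $G-A-W$ would contain a whole branch set. So $(A,W)$ is a bipartite core.

In case (b), orient the block tree of $\mathrm{big}(A)$ at each cut vertex $u$ towards $\mathrm{big}(A\cup\{u\})$. This leads to a block $J$ such that no component of $G-A-VJ$ is large. Since $k>|A|+2$, $J$ is 2-connected.

The points of $N$ are the vertices in $P\cap VJ$. In the disc of each vortex, draw a path of wild nodes $v_1,\dots,v_r$, and join $v_j$ to $u_j$ if $u_j$ is a point. These *vortex nodes* lie on a common face. Put
$$\beta(v_j):=VJ\cap\big(\{u_j\}\cup(B_j\cap B_{j-1})\cup(B_j\cap B_{j+1})\big),$$
with $B_0=B_{r+1}=\emptyset$. Let $W$ consist of the points and these bags.

The pair $(A,W)$ is central. For let $K$ be a large component of $G-A-W$. Then $K$ meets $J$, and $K\cap J$ is a component of $J-W$. So $K\cap J$ lies in one part, which is a set $B_j$ or a nonvortex $G_i$. Let $S$ be the boundary of that part, namely $\{u_j\}\cup(B_j\cap(B_{j-1}\cup B_{j+1}))$ or $P\cap VG_i$. Then $\mathrm{big}(A\cup S)$ lies in $K$ and misses the part. Hence it misses $J$, a contradiction.

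Assign each bridge with at most one attachment to any node whose bag contains its attachments. Each other bridge belongs to a part. Assign those of $B_j$ to $v_j$.

Consider a nonvortex $G_i$. If one of its bridges has three attachments, put one node in $\Delta_i$, adjacent to these three points, and assign to it all remaining bridges of $G_i$. Otherwise put in $\Delta_i$ one node for each pair of points that occurs as a set of attachments, with the corresponding edges and bridges. Call these nodes *cells*. The bag of a cell consists of its neighbours.

For each cell $v$, choose in one of its bridges a tree whose leaves are the points of $v$. As its centre take the vertex of degree 3, or any vertex if the tree is a path. Let $\sigma_{va}:=(-1)^\ell$, where $\ell$ is the distance in the tree from the centre to $a$. A cell is tame if it satisfies (17), and wild otherwise. The remaining signs are arbitrary.

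As $J$ is connected, the nodes with nonempty bags lie in one component. Keep only this component, moving any bridges without attachments to it, and embed it cellularly. The bound on the number of nodes follows from Euler's formula. ∎

From now until Section 6, $H$ is a planar subcubic graph with $h$ vertices, and *bounded* means at most a fixed polynomial in $h$. We can assume that $H$ is cubic, since it is a subgraph of a planar cubic graph with $O(h)$ vertices.

**Lemma 4.** *There are bounded $c$ and $k>2c$ with the following property. If $G$ contains no totally odd $H$ and $X$ is $k$-linked, one can find in time $n^{O(k)}$ a bipartite core with $|A|\le c$, or a concentrated frame of width $c$.*

**Proof.** Insert a triangle into each edge of $H$, keeping the graph subcubic, and let $l$ be the resulting number of vertices. An odd $K_l$ minor yields a subdivision of this graph in which the triangles have become odd circuits. Such a subdivision contains a totally odd $H$. So Lemma 3 applies.

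We can assume that it gives a frame, constructed as in its proof. Let $g$ and $b\ge1$ be bounded upper bounds for the genus and the number of vortices. No bound below depends on $k$, so we can choose $k$ last.

For a bounded set $S$ of nodes, let $\beta(S)$ be the union of their bags. By centrality, $\mathrm{big}(A\cup\beta(S))$ meets $W$. By (16), the nodes whose bags meet it lie in one component $L(S)$ of $N-S$. This defines a haven.

Let $M$ consist of the wild cells and the nodes on odd faces. Apply Lemma 2 with $q:=q_0+m+1+b(2g+3)$, where $m$ and $q_0$ are as in Lemma 1. Then

(20) alternative (10)(ii) does not occur.

Suppose it does. If a vortex node is interior to the largest disc of a nest, this disc contains the common face of that vortex. So we can discard at most $b$ nests, and the outer circuits of the others, such that no vortex node lies in any disc. Let $I$ be $N$ without the vortex nodes.

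We check (5) for $I$. Let $|S|<q_0$. The circuits of one nest that miss $S$ are connected in $N-S$, and hence within the largest disc. Suppose that two nests give distinct components $U,U'$ of $I-S$. By (10)(ii) and Menger's theorem, $N-S$ has $b(2g+3)$ disjoint $U$–$U'$ paths. Each has an internal vortex node, so $2g+3$ of them meet the same vortex. Add a node in the face of that vortex, adjacent to all its vortex nodes. With $U$ and $U'$, this gives a $K_{3,2g+3}$ minor in a graph of genus at most $g$, contradicting Euler's formula.

So Lemma 1 gives $H'$ and the circuits $C_e$. Replacing cells by their chosen trees lifts these to subgraphs $\hat H'$ and $\hat C_e$ of $J$. The smallest disc of the nest of $e$ contains a wild cell or an odd face. Either gives an odd circuit $O$ of $J$, in the bridges of cells interior to $\Delta_e$. As $J$ is 2-connected, it has two disjoint $O$–$\hat C_e$ paths.

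Before reaching $\hat C_e$, these paths pass no point on $C_e$. So they use only points interior to $\Delta_e$, and bridges of cells that are interior to $\Delta_e$ or adjacent to such a point. None of these nodes belongs to $H'$: a cell on $C_e$ used by $H'$ has its third neighbour outside $\Delta_e$.

The union of $O$, $\hat C_e$, and the two paths is 2-connected and nonbipartite. So it joins the two ends of $\hat H'$ on $\hat C_e$ by paths of both parities. Choosing the parity for each $e$ gives a totally odd $H$. This proves (20).

So (10)(i) holds. Call a node *near* if it is within distance $p$ of $R$. Call $K\subseteq VN$ *light* if $\Gamma(K)$ consists of at most $p$ near nodes and $K$ misses $L(\Gamma(K))$. The sets $VN\setminus(S_x\cup L(S_x))$ are light, and they cover all nodes of $M$ that are not near.

For light sets $K,K'$, put $K_1:=K\setminus(K'\cup\Gamma(K'))$ and $K_1':=K'\setminus(K\cup\Gamma(K))$. Then $\Gamma(K_1)\subseteq(\Gamma(K)\setminus K')\cup(K\cap\Gamma(K'))$, and symmetrically for $K_1'$. Hence

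(21) $\quad|\Gamma(K_1)|+|\Gamma(K_1')|\le|\Gamma(K)|+|\Gamma(K')|$.

So, say, $|\Gamma(K_1)|\le p$. As $L(\Gamma(K)\cup\Gamma(K_1))$ misses $K$, the set $K_1$ is light. If $K$ and $K'$ intersect or are adjacent, replace $K$ by the smaller set $K_1$. This uncovers only near nodes. Iterating, and passing to components, we obtain connected light sets that are pairwise disjoint and nonadjacent.

For each such $K$, switch signs at nodes of $K$ so that a spanning tree of $K$ becomes positive. Contract this tree, keeping loops and parallel edges. This preserves the faces and their parities, and increases no distance. Give the new node the bag $\beta(\Gamma(K))$. Declare it wild, and also the cells adjacent to it. Redefine $W$ as the union of the bags.

By (16)(ii), a vertex that remains in $W$ and was in a bag of $K$ belongs to $\beta(\Gamma(K))$. The bridges of uncontracted nodes are unchanged. Each other bridge is formed from bridges and bag vertices of a single $K$, and can be assigned to the new node. It is not large, since otherwise $L(\Gamma(K))\subseteq K$. So we again have a frame of bounded width.

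Add to $R$ one node of each vortex, and one arbitrary node. Each wild node and each odd face is now within bounded distance of the image of $R$. ∎

## 4. Networks on a surface

A *network* is a graph $N$ with edge signs $\sigma_e$ and a finite set of states for each node. A node with states $\pm1$ is a *spin*. Each edge is *hard* or *soft*. A hard edge carries a set of allowed pairs of states. A soft edge joins two distinct spins. Let $z$ range over the choices of states allowed by all hard edges; we assume there is one. Put

(22) $\quad F(z):=\displaystyle\sum_v a_v(z_v)+\sum_{e=uv\text{ soft}}\kappa_e\sigma_ez_uz_v$,

where the $a_v(\cdot)$ are real parameters and the $\kappa_e$ are nonnegative parameters.

A *program* for the network is a system of linear inequalities in the parameters, a variable $\tau$, and auxiliary variables. For given parameters and $\tau$, it must be solvable precisely when $\tau\ge\max_zF(z)$.

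**Lemma 5.** (i) *If all nodes are spins, all edges are soft, and all circuits are even, then $N$ has a program of linear size.*

(ii) *Let $N$ be connected, with at least one edge, and cellularly embedded with genus $g$. Let each node have at most $s$ states. Let $\Phi$ be the set of faces within distance $d$ of one of $r\ge1$ given faces. Suppose that $\Phi$ contains all odd faces, and that each hard edge has an end on a face in $\Phi$. Then a program can be constructed in time $(2s|EN|)^{\mathrm{poly}(g+r+d)}$.*

**Proof.** In case (ii), let $N_0$ consist of the hard edges and the boundaries of the faces in $\Phi$. It has at most $r$ components. In case (i), let $N_0$ be empty. Put $T:=VN_0$ and $E_1:=EN\setminus EN_0$. So all nodes outside $T$ are spins, and all edges in $E_1$ are soft.

Orient the edges arbitrarily. For an edge $e$ from $u$ to $v$, and real values $x$ on the nodes, put $y_e(x):=\frac12(x_u-\sigma_ex_v)$.

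For $e\in E_1$, introduce a variable $\varphi_e$ with $|\varphi_e|\le2\kappa_e$, and put $p_e(y):=2\kappa_e|y|+\varphi_ey$. This function is nonnegative and subadditive. Since $\sigma_ez_uz_v=1-2|y_e(z)|$, we can write

(23) $\quad F(z)=F_T(z)-\displaystyle\sum_{e\in E_1}p_e(y_e(z))+\sum_{v\notin T}\rho_vz_v$.

Here $F_T$ is a constant plus a function of the form (22) on $N_0$. Its coefficients, and the $\rho_v$, are linear in $(a,\kappa,\varphi)$. Let $F_\varphi$ arise from (23) by replacing each $\rho_vz_v$ by $|\rho_v|$. Then

(24) $\quad\max_zF(z)=\min_\varphi\max_zF_\varphi(z)$.

Clearly $F\le F_\varphi$. Conversely, consider $\sum_{v\notin T}\rho_v(\varphi)x_v$, where $x$ is zero on $T$ and lies in $[-1,1]$ elsewhere. Take a saddle point, maximizing over $x$ and minimizing over $\varphi$. Then $\rho_vx_v=|\rho_v|$ for all $v\notin T$. As the coefficient of $\varphi_e$ is $y_e(x)$, also $p_e(y_e(x))=0$ for all $e\in E_1$.

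Given $z$, put $z'_v:=\mathrm{sign}(x_v)$ if $x_v\ne0$, and $z_v':=z_v$ otherwise. If $y_e(x)=0$, then $y_e(z')$ is $0$ or $y_e(z)$. If $y_e(x)\neq0$, then $y_e(z')$ is $0$ or has the sign of $y_e(x)$, so $p_e(y_e(z'))=0$. Hence $F(z')=F_\varphi(z')\ge F_\varphi(z)$, proving (24).

Each $|\rho_v|$ can be replaced by a variable bounded below by $\rho_v$ and $-\rho_v$. In case (i), some $z$ has all $y_e(z)=0$, and we are done. In case (ii), it suffices to compute
$$\mu:=\max_z\Big(F_T(z)-\sum_{e\in E_1}p_e(y_e(z))\Big)$$
by a small fixed recursion that uses only addition and maximum, starting from the coefficients of $F_T$ and the numbers $-p_e(\pm1)$. Such a recursion becomes a linear system by requiring each computed value to be at least each of the sums it maximizes over (cf. [14]).

Given states on $T$, define the *height* $x_v$ of $v\in T$ to be $z_v$ if $v$ is a spin, and 1 otherwise. This determines $y_e\in\{0,\pm1\}$ for $e\in EN_0$. The value $\mu$ does not change if the nodes outside $T$ may take any odd integer heights, since replacing heights by their signs increases no $p_e$.

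A *side* is an occurrence of an edge in the boundary walk of a face not in $\Phi$. Each edge in $E_1$ has two sides. Along such a walk, multiply each height by the product of the signs passed so far. As the face is even, the successive differences add up to zero. Hence there are signs $\eta_j$, independent of the heights, such that $y=y(x)$ satisfies

(25) $\quad\displaystyle\sum_{j\text{ side of }f}\eta_jy_{e(j)}=0$ for each face $f\notin\Phi$,

where $e(j)$ is the edge of side $j$. Only a few more equations are needed:

(26) there is a linear map $\Lambda$, from $y\in\mathbb Z^{E_1}$ and the heights on $T$ to $\mathbb Z^{g+r}$, with coefficients of absolute value at most 4, such that a solution $y$ of (25) comes from odd heights precisely when $\Lambda=0$.

To see this, choose a spanning forest in $E_1$, each tree of which has exactly one node in $T$. Along the forest, $y$ determines odd heights $x$. Let $E_2$ be the rest of $E_1$. The errors $2(y_e-y_e(x))$ are linear forms with coefficients as stated. They vanish outside $E_2$ and satisfy (25).

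At most $r-1$ edges of $E_2$ are needed to make the forest and $N_0$ connected. The duals of the edges outside a spanning tree form a graph of cycle rank $g$. So the duals of $E_2$ form a forest after deleting at most $g+r$ edges. Let $\Lambda$ list the errors on the deleted edges. If these vanish, then so do all errors, by applying (25) successively at leaves of the dual forest. This proves (26).

A *step* crosses an edge $e\in E_1$ from one side to the other, with a value $\gamma=\pm1$. It adds $\gamma$ to $y_e$, and its *cost* is $p_e(\gamma)$. A *walk* is a sequence of steps, each starting in the face where the previous one ends, such that their contributions to (25) cancel there. A *closed walk* is a cyclic sequence of this kind. A *port* is a side of an edge $e$ of $N_0$, and it is *active* if $y_e\ne0$.

A *system* consists of:

- allowed states on $T$;
- a pairing of the active ports;
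- for each pair, a walk between their faces that cancels their contributions to (25), possibly empty if the two ports cancel in one face;
- some closed walks.

Its *value* is $F_T$ minus the total cost of the steps. Then

(27) $\mu$ is the maximum value of a system with $\Lambda=0$. It is attained by a system that crosses each edge at most once and whose walks can be drawn as curves meeting only in their ends.

Indeed, the steps of a system add up to a solution of (25). By (26) and subadditivity, its value is at most $\mu$ if $\Lambda=0$. Conversely, take an optimal $z$. In each face not in $\Phi$, the nonzero terms of (25) are $\pm1$ and add up to zero. So they can be matched, positive to negative, by disjoint arcs in the face. These arcs combine to the required curves.

Restrict all partial sums of $\Lambda$ to have entries of absolute value at most $4(|E_1|+|T|)$. For each two ports with given contributions, and each contribution to $\Lambda$, consider the connecting walks with at most $|E_1|$ steps. The largest negated cost of such a walk is given by the Bellman–Ford recursion. The same holds for families of closed walks with at most $|E_1|$ steps in total. It remains to optimize over states and pairings.

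Build a subcubic graph $B$ from $N_0$ as follows. Replace each node $v$ by a small circuit with one vertex for each edge end at $v$. Then subdivide each original edge by a middle vertex, at which we place the ports of that edge. Label the vertices of the circuit of $v$ by a state of $v$, and each middle vertex by an allowed pair of states.

Allowed states on $T$ correspond to labellings that agree along all edges of $B$. Each term of $F_T$, and each contribution of a height to $\Lambda$, can be charged to one vertex of $B$.

Let $B^+$ arise from $B$ by adding an edge for each pair of ports in the optimal system of (27). It is embedded on our surface and has maximum degree at most 4. There is a number $\omega$, polynomial in $g+r+d$, such that

(28) $VB$ can be built from singletons by disjoint unions of two sets, such that at most $\omega$ edges of $B^+$ leave any set that occurs.

To see this, put a new vertex inside each small circuit, adjacent to its vertices. Put a new vertex in each face of $\Phi$, adjacent to the middle vertices on that face. No curve of (27) enters these regions, so the graph remains embedded. Each vertex is now joined to one of $r$ vertices by a path of length $O(d+1)$.

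A connected graph of genus $g$ and radius $\varrho$ has treewidth less than $(2g+3)(\varrho+1)$ [6]. So the treewidth of $B^+$ is polynomial in $g+r+d$. Process a rooted binary tree-decomposition from the leaves upwards, adding each vertex at its highest bag. Each edge leaving a set so formed has an end in the current bag. This gives (28).

We do not know $B^+$ in advance. However, at most $2^r(|EB|+1)^\omega$ sets $Y\subseteq VB$ are left by at most $\omega$ edges of $B$. The recursion has one entry for each choice of:

- such a set $Y$;
- the labels of the vertices of $Y$ on leaving edges;
- at most $\omega$ active ports in $Y$ that are still unpaired, with their contributions to (25);
- a partial sum of $\Lambda$.

An entry is formed from one labelled vertex, or from two entries with disjoint sets and agreeing labels. In either case, some unpaired ports may then be paired by best walks. At the end we take $Y=VB$ with no unpaired ports, and add closed walks to make $\Lambda=0$. Entries that cannot be formed are omitted; this does not depend on the parameters.

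Each derivation is a system with $\Lambda=0$. By (28), some derivation is at least as good as the system in (27). So the recursion computes $\mu$, and it has the stated size. ∎

## 5. The stable set polytope of graphs without totally odd $H$

**Theorem 1.** *There is a polynomial $\pi$ with the following property. Let $H$ be a planar subcubic graph with $h$ vertices, and let $G$ be a graph with $n\ge2$ vertices containing no totally odd $H$. Then an extended formulation of $\mathrm{STAB}(G)$ of size at most $n^{\pi(h)}$ can be constructed in time $n^{\pi(h)}$.*

**Proof.** For $w\in\mathbb R_+^{VG}$, the maximum weight $\alpha_w$ of a stable set is the maximum over $x\in\{0,1\}^{VG}$ of

(29) $\quad\displaystyle\sum_{v}w_vx_v-w(VG)\sum_{uv\in EG}x_ux_v$.

For fixed $x$, this is linear in $w$.

Take $c$ and $k$ as in Lemma 4. A *piece* is a connected set $K\subseteq VG$ with $|\Gamma(K)|\le3k$. As $K$ is a component of $G-\Gamma(K)$, there are $n^{O(k)}$ pieces. For $\xi\in\{0,1\}^{\Gamma(K)}$, let $f_{K,\xi}(w)$ be the maximum of the terms of (29) involving $K$, over all extensions of $\xi$ to $K$.

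We construct linear inequalities in $w\ge0$, variables $\tau_{K,\xi}$, and auxiliary variables, such that

(30) each solution satisfies $\tau_{K,\xi}\ge f_{K,\xi}(w)$ for all $K,\xi$, and for each $w\geq0$ some solution has equality for all $K,\xi$.

We treat the pieces in order of size. Let $G_K:=G[K\cup\Gamma(K)]$. If $G_K$ has at most $3k+1$ vertices, we write one inequality for each extension of each $\xi$. Otherwise choose $X$ with $\Gamma(K)\subset X\subseteq VG_K$ and $|X|=3k+1$. So $X$ meets $K$, and a set that is not large has at most $2k$ vertices in $X$.

Suppose first that $X$ is not $k$-linked in $G_K$, as shown by a set $S$. Then each component of $G_K-S-X$ is a smaller piece. For each extension of $\xi$ to $S\cup X$, require $\tau_{K,\xi}$ to be at least the sum of the terms thereby determined and the corresponding variables of these pieces.

So we can assume that $X$ is $k$-linked, and apply Lemma 4 to $G_K$. Each component of $G_K-A-W-X$ lies in a bridge. So it has at most $2c+2k$ neighbours, and is a smaller piece.

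We treat each extension of $\xi$ to $A\cup X$ separately. What remains to be maximized is a function on $\{0,1\}^{W}$, which we take to be independent of the coordinates in $X$. It is a sum of terms of (29) and variables of smaller pieces.

If $(A,W)$ is a bipartite core, each of these pieces depends on at most one coordinate. Substituting $z=2x-1$ gives a network on $G_K[W]$ with all signs $-1$, and Lemma 5(i) applies.

So let $N$ be a concentrated frame. Give the terms arising from a bridge to the node of that bridge. Give each other term to a point or wild node whose bag contains its variable, if it has one. Then each node $v$ has a function $\psi_v$ on $\{0,1\}^{\beta(v)}$, whose values are linear in $w$ and the variables of smaller pieces.

**Claim 1.** *Let $v$ be a tame cell, and write $s_a:=\sigma_{va}(2x_a-1)$ for its points $a$. Let $\mathrm{maj}(s)$ be the majority value, with ties broken in a fixed way. Suppose that the variables of the smaller pieces have their true values. Then there is a multilinear quadratic $Q(s,t)$, with nonnegative coefficients of degree 2, such that*

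(31) $\quad\psi_v(s)=Q(s,\mathrm{maj}(s))=\max_{t=\pm1}Q(s,t)$ *for all $s$.*

**Proof.** We first show that each bridge of $v$ contributes a supermodular function of $s$. We can assume that the bridge has at least two attachments. Add to it a new vertex $o$, joined to each attachment $a$ by a path whose parity is given by $\sigma_{va}$.

By (17), each circuit through $o$ is even. In a 2-connected nonbipartite graph each vertex is on an odd circuit. So the block containing $o$ and the attachments is bipartite. The rest of the bridge hangs on single vertices of this block. Maximizing over it gives terms in one variable, as do the edges to $A$.

After complementing the variables in one colour class, each edge term of (29) in the block is supermodular. Supermodularity is preserved by fixing the variables in $X$ and by maximizing over the internal variables. So $\psi_v$ is supermodular.

With two points, $\psi_v$ itself is the required quadratic. With three, we use a standard identity for cubic terms (cf. [2]). Put $\zeta_i:=\frac12(1+s_i)$. Then $\psi_v$ is a quadratic with nonnegative coefficients of degree 2, plus $\gamma\zeta_1\zeta_2\zeta_3$. Complementing all variables preserves supermodularity and changes the sign of $\gamma$, so we can assume $\gamma\ge0$. Now
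$$\zeta_1\zeta_2\zeta_3=\max_{\zeta\in\{0,1\}}\zeta(\zeta_1+\zeta_2+\zeta_3-2),$$
and the majority value attains the maximum. *End of Proof of Claim 1.*

As the frame is concentrated, we can choose $\Phi$ as in Lemma 5, with $r$ and $d$ bounded, such that it contains all odd faces and all faces at wild nodes. We turn $N$ into a network.

Each point $a$ becomes a spin, $z_a=2x_a-1$. Each tame cell $v$ that is not on a face in $\Phi$ becomes a spin $t$, and its edges become soft. For each two points $a,b$ of such a cell, add a soft edge $ab$ of sign $\sigma_{va}\sigma_{vb}$ alongside the path $a,v,b$. This creates no odd face and leaves $\Phi$ unchanged.

Replace $\psi_v$ by a quadratic $Q_v$ whose coefficients are new variables, nonnegative in degree 2, subject to the linear inequalities

(32) $\quad Q_v(s,\mathrm{maj}(s))\ge\psi_v(s)$ for all $s$.

Each other node $v$ has state set $\{0,1\}^{\beta(v)}$ and keeps $\psi_v$. All other edges are hard, and demand agreement on common bag vertices. Each of them has an end on a face in $\Phi$.

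A tame cell is a leaf in each subgraph of (16)(ii) that contains it. So the hard edges force all copies of a vertex of $W$ to agree. By (32), the maximum of the network is therefore at least the maximum of $\sum_v\psi_v$. By Claim 1, equality can be attained when the smaller pieces have their true values. Adding the program of Lemma 5(ii), with $\tau:=\tau_{K,\xi}$, maintains (30).

Finally, require $\tau\ge\sum_K\tau_{K,\emptyset}$, where $K$ ranges over the components of $G$. We obtain a system $Cw+b\tau+C'u\le d$, with auxiliary vector $u$, that is solvable precisely when $w\ge0$ and $\tau\ge\alpha_w$.

A vector $x\ge0$ belongs to $\mathrm{STAB}(G)$ if and only if $w^{\mathsf T}x-\tau\le0$ on all solutions. By linear programming duality (cf. [13]), this is equivalent to the existence of a row vector $\lambda$ with

(33) $\quad\lambda\ge0,\quad\lambda C=x^{\mathsf T},\quad\lambda b=-1,\quad\lambda C'=0,\quad\lambda d\le0$.

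Together with $x\geq0$, this is the required formulation. Each step took time $n^{O(\ell)}$ for some bounded $\ell$. ∎

**Corollary 1a.** *Let $F$ be a fixed planar graph. For graphs $G$ without odd $F$ minor, an extended formulation of $\mathrm{STAB}(G)$, and a maximum-weight stable set, can be found in polynomial time.*

**Proof.** Replace each vertex of $F$ by a path of even length, and attach its edges, in planar order, to distinct vertices at even positions. This gives a planar subcubic graph $H$. From any totally odd $H$ we obtain $F$ by repeatedly contracting the two edges at a vertex of degree 2. So $G$ contains no totally odd $H$. Apply Theorem 1 and linear programming. ∎

## 6. Lower bounds and odd minors

We now show that the conditions on $H$ are necessary, and derive (3) and (4). The basis is:

(34) there are planar subcubic graphs $G$ with at most $n$ vertices and $\mathrm{xc}(G)=2^{\Omega(\sqrt n)}$.

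The *correlation polytope* of a graph is the convex hull of the vectors that list 0,1 values on the vertices and their products on the edges. Aboulker, Fiorini, Huynh, Macchia, and Seif [1] showed that for the $r\times r$ grid its extension complexity is $2^{\Omega(r)}$.

Replace each edge $uv$ of the grid by two paths $u,m,v$ and $u,a,b,v$. Consider the face of the stable set polytope on which the inequalities of all these 5-circuits and of all edges $ua$ are tight. Its vertices correspond to the 0,1 values on the grid vertices, and satisfy $x_m=(1-x_u)(1-x_v)$. So this face maps affinely onto the correlation polytope.

Next split the vertices as in the proof of Corollary 1a. This does not decrease $\mathrm{xc}$: contracting both edges at a vertex of degree 2 with nonadjacent neighbours amounts to taking the face on which both edges are tight. This gives (34). By the same argument,

(35) each totally odd $H$ has extension complexity at least $\mathrm{xc}(H)$.

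**Theorem 2.** *For any graph $H$, the following are equivalent:*

(36) (i) *$H$ is planar and subcubic;*

(ii) *on the graphs $G$ containing no totally odd $H$, $\mathrm{xc}(G)$ is bounded by a polynomial in $|VG|$.*

*Moreover,* (3) *holds for each graph $G$ with $n\ge2$ vertices.*

**Proof.** Theorem 1 gives (i)$\Rightarrow$(ii). If (i) fails, the graphs in (34) contain no subdivision of $H$, and so (ii) fails.

The lower bound in (3) follows from (34) and (35). For the upper bound, some planar subcubic $H$ with $t(G)+1$ vertices has no totally odd subdivision in $G$. Apply Theorem 1 to the subgraphs of $G$. ∎

**Theorem 3.** *Let $\mathcal G$ be a class of graphs closed under odd minors, other than the class of all graphs. Then* (4) *holds.*

**Proof.** If $\mathcal G$ omits a planar graph, use Corollary 1a. Otherwise (34) gives the lower bound.

For the upper bound, there is an $l$ such that no graph in $\mathcal G$ has an odd $K_l$ minor. Follow the proof of Theorem 1, with Lemma 3 in place of Lemma 4, increasing $k$ so that $k>2c$. Bipartite cores are treated as before.

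A frame has $O(n)$ nodes, constant genus, and bags of constant size. So it has treewidth $O(\sqrt n)$ [6]. The usual recursion over a tree-decomposition maximizes $\sum_v\psi_v$ with $2^{O(\sqrt n)}$ additions and maxima, and it takes the place of Lemma 5(ii). As there are only polynomially many pieces, the formulation has size $2^{O(\sqrt n)}$. ∎
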